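# On the Budgeted MAX-CUT Problem and its Fast Approximation up to the Unique Games Threshold

Claude

*Autonomous unpublished manuscript*

**Keywords**: approximation algorithms, Max-Cut, knapsack constraint, semidefinite programming, derandomization.

## 1 Introduction

An instance of the Budgeted MAX-CUT problem (BMAX-CUT) consists of an undirected graph $G=(V,E)$ with $n$ nodes and $m$ edges, edge weights $w_{ij}\ge0$, node weights $c_i>0$, and a budget $T\ge 0$. A set $S\subseteq V$ is *feasible* if $\sum_{i\in S}c_i\le T$. We seek a feasible set that maximizes

$$cut(S):=\sum_{ij\in E,\ i\in S,\ j\notin S}w_{ij},$$

and we write $w^*$ for the maximum.

Zhang and Ye [20] gave three deterministic algorithms for this problem. Their ratios are $3/8$ with $O(n^4)$ linear programs, $0.316$ in time $O(n^4\log n)$, and $0.225$ in time $O(n^2)$. Later results on submodular maximization also apply. They give $0.316$ deterministically for every symmetric submodular function [3], $0.432$ by combining [8] with [12], and recently about $0.464$ [2]. The linear programming method of Ageev and Sviridenko [1] is limited to $1/2$. We know of no published ratio above $1/2$ for general node weights.

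More is known when all node weights are one and $|S|=T$ is required. Raghavendra and Tan [16] reached about $0.858$ when both sides have size $\Omega(n)$, and Makarychev, Pittu and Vakilian [13] removed the size restriction. Both papers solve a Lasserre relaxation, and their worst-case time is $n^{\mathrm{poly}(1/\varepsilon)}$ for an error $\varepsilon$ in the ratio. Austrin and Stanković [6] proved a Unique Games hardness bound that agrees numerically with this ratio.

To define their constant, let $\Phi$ and $\phi$ be the standard normal distribution function and density. For standard normal variables $g_1,g_2$ with correlation $\rho$, let $C_\rho(p,q)$ be the probability that exactly one of the events $\Phi(g_1)\le p$ and $\Phi(g_2)\le q$ occurs. Put

$$\alpha=\inf\left\{\frac{C_{-r}(q,q)}{2q(1-q)(1+r)}\ :\ 0<q\le\frac12,\ \ 0<r\le\frac q{1-q}\right\}.\tag{1}$$

The numerical value is $\alpha\approx0.858$ [6, 16]. Our proofs do not use this value, and we check by hand that $\alpha>0.818$.

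In this paper we approach $\alpha$ for arbitrary node weights, without a hierarchy of relaxations. Let $\omega<2.38$ be such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.

**Theorem 1** *For every $\varepsilon>0$, a feasible set $S$ with $cut(S)\ge(\alpha-\varepsilon)w^*$ can be found*

*(a) with probability at least $2/3$, in time $O(m)+2^{\mathrm{poly}(1/\varepsilon)}\,n\log^3n$;*

*(b) deterministically, in time $2^{\mathrm{poly}(1/\varepsilon)}\,n^{\omega}\log^2n$.*

Time counts arithmetic operations, comparisons and square roots on real numbers and, in (a), tosses of coins with given biases. It does not depend on the size of the weights. The dependence on $\varepsilon$ is very large, so the result is a theoretical one.

For fixed $\varepsilon$, the time in (a) is linear when $m\ge n\log^3n$, and it never exceeds the $O(n^2)$ of the greedy method in [20]. Part (b) improves both the ratio and the time of the other two algorithms there. Assuming the Unique Games Conjecture, it is NP-hard to exceed $\alpha$ by any constant (Theorem 2). A proof of the conjecture has been announced [14], but we keep it as a hypothesis.

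By Theorem 1 of [20], our result gives the ratio $2-\alpha+\varepsilon$ for capacitated two-machine scheduling. That problem now has a fully polynomial approximation scheme [11], so we claim no progress on it.

We use several earlier ideas.

- The rounding rule and the principle of small global correlation are from [16]. We prove that the worst case of the rule is exactly (1); the evidence for this in [6] was numerical.
- We replace the conditioning step of [16] by a bounded search over the marginals. Its progress measure is that of weak regularity [9].
- Each step of the search runs matrix multiplicative weights with random projections [5, 18]. The projections have constant dimension, as in [15], and are derandomized in the spirit of [7].
- The treatment of the budget adapts the degree kernel and the exchange argument of [13], and the separation of large and small items in [12].

The closest work on speed is that of Guruswami and Sinop [10], who solve parts of a hierarchy in time $2^{O(r)}n^{O(1)}$ for $r$ rounds, and that of Anderson, Hopkins, Rajaraman and Steurer [4], who obtain nearly linear time on graphs of bounded threshold rank. We assume nothing about the graph.

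Section 2 analyzes the rounding, Section 3 meets the budget approximately, and Section 4 meets it exactly. Throughout, $d_i=\sum_jw_{ij}$, and $d(S)$ and $c(S)$ are the sums of $d_i$ and $c_i$ over $S$. The weight of the edges inside $S$ is $I(S)$, and the weight between disjoint sets $S,S'$ is $w(S,S')$.

## 2 Analysis of the Threshold Rounding

Let $\sigma(p)=\sqrt{p(1-p)}$, and define

$$\psi(t)=\frac{\Phi(t)\Phi(-t)}{\phi(t)},\qquad a(t)=\frac12\ln\frac{\Phi(t)}{\Phi(-t)}.$$

**Lemma 1** *For $\mu,\nu\ge0$ the following hold.*

*(i) $e^{-\mu^2}\le4\Phi(\mu)\Phi(-\mu)\le e^{-\mu^2/2}$.*

*(ii) $a(\mu+\nu)+a(\mu-\nu)\ge2a(\mu)$ and $a(\mu+\nu)-a(\mu-\nu)\ge2\nu\sqrt{2/\pi}$.*

*(iii) If $\mu\le1$, then $\psi(\mu+\nu)\psi(\mu-\nu)\le\psi(\mu)^2$.*

**Proof.** We use Owen's integral

$$\Phi(t)\Phi(-t)=\frac1\pi\int_0^1\frac{e^{-t^2(1+x^2)/2}}{1+x^2}\,dx.$$

It holds because both sides equal $1/4$ at zero and have derivative $\phi(t)(1-2\Phi(t))$. Part (i) is immediate from it. It also gives

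$$\psi(t)=\sqrt{2/\pi}\int_0^1\frac{e^{-t^2x^2/2}}{1+x^2}\,dx .$$

Hence $a'=1/(2\psi)$ is even and nondecreasing in $|t|$, with $a'(0)=\sqrt{2/\pi}$. Differentiating in $\nu$ proves (ii). For $\mu\le1$ and $x\in[0,1]$ we have $\cosh(\mu\nu x^2)\le e^{\nu^2x^2/2}$, so

$$\frac{\psi(\mu+\nu)+\psi(\mu-\nu)}2=\sqrt{2/\pi}\int_0^1\frac{e^{-(\mu^2+\nu^2)x^2/2}\cosh(\mu\nu x^2)}{1+x^2}\,dx\le\psi(\mu).$$

The inequality of arithmetic and geometric means gives (iii). ■

We need two classical facts about standard normal variables with correlation $\rho$. By Gebelein's inequality, a function of $g_1$ and a function of $g_2$ have correlation at most $|\rho|$ in absolute value. By Plackett's formula, the derivative of $\Pr[g_1\le t_1,\ g_2\le t_2]$ in $\rho$ is the joint density at $(t_1,t_2)$.

**Lemma 2** *For all $p,q\in[0,1]$ and $\rho\in[-1,1]$,*

$$C_\rho(p,q)\ge\alpha\min\{\,p+q-2pq-2\rho\,\sigma(p)\sigma(q),\ \ p+q,\ \ 2-p-q\,\}.$$

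**Proof.** Taking $q=r=1/2$ in (1) shows that $\alpha\le8/9$. The first term of the minimum is nonnegative. If $p$ or $q$ lies in $\{0,1\}$, then $C_\rho(p,q)$ equals this term. If $\rho\ge0$, then $C_\rho(p,q)$ is at least this term by Gebelein's inequality.

So let $0<p,q<1$ and $\rho=-r<0$. Replacing $(p,q)$ by $(1-p,1-q)$ and exchanging $p$ and $q$ if necessary, we can write

$$p=\Phi(-\mu-\nu),\qquad q=\Phi(-\mu+\nu),\qquad \mu,\nu\ge0.$$

The first two terms of the minimum are equal at

$$r_0=\frac{pq}{\sigma(p)\sigma(q)}=e^{-a(\mu+\nu)-a(\mu-\nu)}.$$

For $r\ge r_0$ the minimum is constant, while $C_{-r}(p,q)$ is nondecreasing in $r$. We may therefore assume $r\le r_0$. Put $q_0=\Phi(-\mu)$. Lemma 1(ii) gives $r\le e^{-2a(\mu)}=q_0/(1-q_0)$, so the pair $(q_0,r)$ is admissible in (1).

Let $v=a(\mu+\nu)-a(\mu-\nu)$. Then $p+q-2pq=2\sigma(p)\sigma(q)\cosh v$, and Plackett's formula gives

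$$C_{-r}(p,q)=2\sigma(p)\sigma(q)(\cosh v+K_\nu),$$

where

$$K_\nu=\frac{\sigma(q_0)^2}{\sigma(p)\sigma(q)}\int_0^rf(s)\,e^{-\nu^2/(1+s)}ds,\qquad f(s)=\frac{e^{-\mu^2/(1-s)}}{2\pi\sigma(q_0)^2\sqrt{1-s^2}}.$$

It suffices to show that $\cosh v+K_\nu\ge\alpha(\cosh v+r)$. By (1), the number $K_0=\int_0^rf$ satisfies $1+K_0\ge\alpha(1+r)$. By Lemma 1(i), $f(s)\le2/(\pi\sqrt{1-s^2})$. We claim that

$$K_0-K_\nu\le\frac{4\nu^2}{9\pi}.\tag{2}$$

Suppose first that $\mu\le1$. Since $\sigma(\Phi(t))^2=\psi(t)\phi(t)$, Lemma 1(iii) gives $\sigma(p)\sigma(q)\le\sigma(q_0)^2e^{-\nu^2/2}$. Using $1-e^{-z}\le z$, we get

$$K_0-K_\nu\le\frac{2\nu^2}\pi\int_0^1\Big(\frac1{1+s}-\frac12\Big)\frac{ds}{\sqrt{1-s^2}}=\Big(\frac2\pi-\frac12\Big)\nu^2.$$

This implies (2), because $\pi>28/9$.

Suppose next that $\mu>1$. Then $r\le\Phi(-1)/\Phi(1)<1/5$. The log-concavity of $\Phi$ gives $\sigma(p)\sigma(q)\le\sigma(q_0)^2$. Hence $K_0-K_\nu\le\nu^2K_0\le\frac2\pi\nu^2\arcsin\frac15$, and (2) holds again.

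Finally, $\cosh v-1\ge v^2/2\ge4\nu^2/\pi$ by Lemma 1(ii). Therefore

$$\cosh v+K_\nu\ge1+K_0+\tfrac89(\cosh v-1)\ge\alpha(\cosh v+r).\qquad■$$

The same formulas bound $\alpha$ from below. For an admissible pair $(\Phi(-\mu),r)$, Lemma 1 gives

$$\mu^2\le\frac\pi8\ln^2\frac1r\le\frac\pi8\cdot\frac{(1-r)^2}r,\qquad f(s)\ge\frac2\pi\Big(1-\mu^2\frac{1+s}{2(1-s)}\Big).$$

The convex function $\frac{1+s}{2(1-s)}$ has integral at most $\frac r{2(1-r)}$ over $[0,r]$. Thus $K_0\ge2r/\pi-(1-r)/8$, and $\alpha=\inf\frac{1+K_0}{1+r}\ge\frac12+\frac1\pi>0.818$.

The next theorem is a direct consequence of [6].

**Theorem 2** *Assuming the Unique Games Conjecture, for every $\varepsilon>0$ it is NP-hard to approximate BMAX-CUT within $\alpha+\varepsilon$, even when $T\le c(V)/2$.*

**Proof.** Choose $q\le1/2$ and $r<q/(1-q)$ that nearly attain (1). Let $\Gamma(s)=\Pr[\Phi(g_1)\le s,\ \Phi(g_2)\le s]$ for correlation $-r$. By [6, Theorem 3.1], for every $\varepsilon'>0$ it is Unique Games hard to distinguish the following cases, for graphs with total edge weight one and total node weight one:

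- some $S$ has $c(S)=q$ and $cut(S)\ge2q(1-q)(1+r)-\varepsilon'$;
- every $S$ has $I(S)\ge\Gamma(c(S))-\varepsilon'$.

Set $T=q$. In the second case, a feasible set of weight $s$ has

$$cut(S)\le1-\Gamma(s)-\Gamma(1-s)+2\varepsilon'=C_{-r}(s,s)+2\varepsilon'.$$

The derivative of $C_{-r}(s,s)$ in $s$ is $2-4\Phi\big(\Phi^{-1}(s)\sqrt{(1+r)/(1-r)}\big)$, which is nonnegative for $s\le1/2$. So $w^*\le C_{-r}(q,q)+2\varepsilon'$ in that case. Taking $\varepsilon'$ small completes the proof. ■

## 3 Search Algorithm for an Approximate Budget

Fix disjoint sets $A,U\subseteq V$ with $d(U)>0$, and an accuracy $\theta\in(0,1)$. The nodes of $A$ are always chosen, and only those of $U$ are free. Scale the weights so that $d(U)=c(U)=1$. Let $N=|U|$, and let $E_U$ be the set of edges inside $U$. If $x\in\{0,1\}^U$ is the indicator of $R\subseteq U$, then

$$F(x):=cut(A\cup R)=L(x)+\sum_{ij\in E_U}w_{ij}(x_i+x_j-2x_ix_j).$$

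Here $L$ accounts for the other edges. It is affine and nonnegative on $[0,1]^U$, and its coefficients $\ell_i$ satisfy $|\ell_i|+\sum_{j\in U}w_{ij}\le d_i$. The values of $F$ lie in an interval of length one.

For $i\in U$ put $\pi_i=(d_i+c_i)/2$. Then $\sum_i\pi_i=1$ and $d_i,c_i\le2\pi_i$. The parameters are

$$\eta=(\theta/3)^8,\quad\lambda=1/\eta,\quad\beta=\eta^2/4,\quad\kappa=\eta^2/32,\quad k=\lceil32\kappa^{-2}\beta^{-4}\rceil,\quad\tau=\lceil\kappa^{-2}\ln(N+1)\rceil.$$

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $M\bullet X=\operatorname{tr}(MX)$.

For marginals $h\in[0,1]^U$ and a positive semidefinite matrix $X$, which plays the role of a scaled covariance, define

$$\Psi(h,X)=L(h)+\sum_{ij\in E_U}w_{ij}\min\Big\{h_i+h_j-2h_ih_j-\frac{2X_{ij}}{\sqrt{\pi_i\pi_j}},\ \ h_i+h_j,\ \ 2-h_i-h_j\Big\},$$

$$Q(h,X)=\Psi(h,X)-\lambda\sum_i\big|X_{ii}-\pi_ih_i(1-h_i)\big|-\lambda\|X\|_F^2.$$

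The last penalty makes the weight of the rounded set concentrate.

In the analysis, $x^*\in\{0,1\}^U$ is a target that the algorithm does not know. For the current $h$ we put

$$y_i=\sqrt{\pi_i}\,(x_i^*-h_i),\qquad\text{so that}\quad\|y\|\le1.$$

We will show that for every $h$ one can either round successfully or list a bounded number of moves, one of which shortens $y$.

Given $h$ and $Z\in\mathbb R^{U\times k}$, the list $\mathrm{Round}(h,Z)$ is defined as follows. Let $v_i$ be row $i$ of $Z$ scaled to length one, or any unit vector if the row is zero. For each point $g'\in(\eta/k)\mathbb Z^k$ with all $|g'_l|\le k/\eta$, the list contains the vector $x'$ with $x_i'=1$ exactly when $\Phi(v_i\cdot g')\le h_i$. Here $\Phi$ is evaluated to within $\eta$.

**Lemma 3** *Suppose that $X=ZZ^\top$ satisfies $Q(h,X)\ge F(x^*)-2\eta$, and that $|c\cdot(x^*-h)|\le\eta$. Then $\mathrm{Round}(h,Z)$ contains an $x'$ with $F(x')\ge\alpha F(x^*)-\theta$ and $|c\cdot(x'-x^*)|\le\theta$.*

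**Proof.** Each minimum in $\Psi$ is at most one, so $\Psi(h,X)\le F(x^*)+1$. Consequently $\Psi(h,X)\ge F(x^*)-2\eta$, and both $\sum_i|X_{ii}-\pi_ih_i(1-h_i)|$ and $\|X\|_F^2$ are at most $2\eta$.

Put $\sigma_i=\sigma(h_i)$, $b_i=\sqrt{X_{ii}/\pi_i}$, $e_i=|b_i-\sigma_i|$ and $f_i=(e_i+e_i^2)/2$. Since $e_i^2\le|b_i^2-\sigma_i^2|$, we have $\sum_i\pi_ie_i^2\le2\eta$. Since $\sigma_i\le1/2$, it follows that

$$|b_ib_j-\sigma_i\sigma_j|\le f_i+f_j,\qquad\sum_i\pi_if_i\le\sqrt\eta.$$

Let $g$ be a standard normal vector in $\mathbb R^k$, and let $x_i=1$ exactly when $\Phi(v_i\cdot g)\le h_i$. Then $\mathbb E x=h$. With $\rho_{ij}=v_i\cdot v_j$ we have $X_{ij}/\sqrt{\pi_i\pi_j}=b_ib_j\rho_{ij}$. By Lemma 2,

$$\mathbb EF(x)\ge\alpha\Psi(h,X)-2\sum_id_if_i\ge\alpha F(x^*)-5\sqrt\eta.$$

By Gebelein's inequality and Cauchy–Schwarz, using $\sum_ic_i^2/\pi_i\le2$,

$$\operatorname{Var}(c\cdot x)\le\sum_{i,j}c_ic_j\sigma_i\sigma_j|\rho_{ij}|\le2\|X\|_F+2\sum_ic_if_i\le7\sqrt\eta.$$

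Round each coordinate of $g$ toward zero to a multiple of $\eta/k$, and call the result $g'$. If some $|g_l|>k/\eta$, which has probability at most $\eta$, take $g'=0$ instead. Outside this event, the computed value of $\Phi(v_i\cdot g')$ is within $2\eta$ of the uniform variable $\Phi(v_i\cdot g)$. So the listed vector $x'$ for $g'$ satisfies $\Pr[x'_i\ne x_i]\le5\eta$. Therefore

$$\mathbb EF(x')\ge\alpha F(x^*)-6\sqrt\eta,\qquad\mathbb E|c\cdot(x'-x^*)|\le\sqrt7\,\eta^{1/4}+6\eta\le\theta^2/3.$$

The event $|c\cdot(x'-x^*)|\le\theta$ thus fails with probability at most $\theta/3$. Conditioning on it lowers the mean of $F(x')$ by at most $\theta/3$. As $6\sqrt\eta\le\theta/3$, some outcome has both properties. ■

We next linearize $Q(h,\cdot)$ at a positive semidefinite matrix $\tilde X$ of trace at most one. In each minimum, keep a term that is smallest at $\tilde X$. In each absolute value, keep the sign $s_i\in\{\pm1\}$ that its argument has at $\tilde X$. Replace $\|X\|_F^2$ by $2\tilde X\bullet X-\|\tilde X\|_F^2$. The result is an affine function $\tilde Q$ with $\tilde Q(\tilde X)=Q(h,\tilde X)$. Its linear part is $M\bullet X$, where

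$$M=-B'-\lambda\operatorname{diag}(s)-2\lambda\tilde X.\tag{3}$$

Here $B$ is the symmetric matrix with $B_{ij}=w_{ij}/\sqrt{\pi_i\pi_j}$ on $E_U$ and zero elsewhere, and $B'$ retains the entries of the edges whose first term was kept. For every $z$, both $|z^\top Bz|$ and $|z^\top B'z|$ are at most $\sum_id_iz_i^2/\pi_i\le2\|z\|^2$. Hence $\|M\|\le4\lambda$.

**Lemma 4** *From $h$ and the choices above, one can compute in linear time a vector $u$ with $\|u\|\le2\lambda$ such that, for every $x^*$,*

$$\tilde Q(yy^\top)\ge F(x^*)-u\cdot y-2\lambda\,y^\top\tilde Xy.$$

**Proof.** Put $r_i=x_i^*-h_i$ and $\chi_{ij}=x_i^*+x_j^*-2x_i^*x_j^*$. At $X=yy^\top$, the three terms for the edge $ij$ are respectively at least

$$\chi_{ij}-(1-2h_j)r_i-(1-2h_i)r_j,\qquad\chi_{ij}-r_i-r_j,\qquad\chi_{ij}+r_i+r_j.$$

Also $L(h)=L(x^*)-\sum_i\ell_ir_i$. Because $x_i^*\in\{0,1\}$, we have

$$y_i^2-\pi_ih_i(1-h_i)=\pi_i(1-2h_i)r_i.$$

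Adding these up gives $\tilde Q(yy^\top)\ge F(x^*)-\sum_ia_ir_i-2\lambda y^\top\tilde Xy$. The coefficients $a_i$ do not depend on $x^*$, and $|a_i|\le d_i+\lambda\pi_i\le2\lambda\pi_i$. Take $u_i=a_i/\sqrt{\pi_i}$. ■

Let $P$ be a Taylor polynomial of $e^{z/2}$ such that $|P(z)^2e^{-z}-1|\le\kappa$ for $|z|\le\kappa\tau$. Degree $O(\kappa\tau+\ln(1/\kappa))$ suffices. The following procedure is called with $h=(\frac12,\dots,\frac12)$ at depth zero.

**Search Algorithm**

**Step 1.** For $t=1,\dots,\tau$ do the following.

- Set $H_t=\frac\kappa{4\lambda}\sum_{t'<t}M_{t'}$ and $Y_t=P(H_t)$.
- Choose a matrix $\Theta_t\in\{\pm1\}^{N\times k}$, as specified in Lemma 5.
- Set $Z_t=Y_t\Theta_t/\sqrt{k+\|Y_t\Theta_t\|_F^2}$ and $\tilde X_t=Z_tZ_t^\top$.
- Linearize at $\tilde X_t$ to obtain $\tilde Q_t$, $M_t$ and $u_t$.

**Step 2.** For the $t$ that maximizes $Q(h,\tilde X_t)$, add $\mathrm{Round}(h,Z_t)$ to the output list.

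**Step 3.** Let $\bar u$ and $\bar X$ be the averages of the $u_t$ and the $\tilde X_t$. Start with a set $\mathcal D$ that contains $\bar u/(2\lambda)$ and the two vectors $\pm\frac12(c_i/\sqrt{\pi_i})_{i\in U}$, and with $X'=\bar X$. While $\|X'\|_F>\beta/2$:

- among the $j$ with $X'_{jj}>0$, choose one that maximizes the length of the vector $p$ obtained by dividing column $j$ of $X'$ by $\sqrt{X'_{jj}}$;
- add $\pm p/\|p\|$ to $\mathcal D$, and replace $X'$ by $X'-pp^\top$.

**Step 4.** If the depth is less than $\lfloor1/(4\beta^2)\rfloor$, then for every $p\in\mathcal D$ call the procedure on the point with coordinates $h_i+\beta p_i/\sqrt{\pi_i}$, truncated to $[0,1]$.

Every vector in $\mathcal D$ has length at most one. The matrix $X'$ stays positive semidefinite, being a Schur complement. Each pass of the loop lowers its trace by $\|p\|^2\ge\|X'\|_F^2/\operatorname{tr}X'\ge\beta^2/4$. So there are at most $4/\beta^2$ passes, and the subtracted vectors satisfy $\sum\|p\|^2\le1$.

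To measure the quality of $\Theta_t$, put

$$K=Y_t^2,\qquad\tilde K=\tfrac1kY_t\Theta_t\Theta_t^\top Y_t,\qquad a_i=\sqrt{K_{ii}/\operatorname{tr}K}.$$

The matrix $K$ is positive definite, since $\|H_t\|\le\kappa\tau$. The weights $\Omega_{ij}=a_ia_j(B_{ij}+\mathbf 1_{i=j}+a_ia_j)$ have sum at most $4$. Define the distortion $\xi_t\ge0$ by

$$\xi_t^2=\sum_{i,j}\Omega_{ij}\frac{(\tilde K_{ij}-K_{ij})^2}{K_{ii}K_{jj}}.$$

A call of the procedure is *accurate* if the average of $\xi_1,\dots,\xi_\tau$ is at most $\kappa$.

**Lemma 5** *If the $\Theta_t$ are independent and uniformly random, a call is accurate with probability at least $1-\beta^2/2$. Alternatively, given $Y_t$, a matrix $\Theta_t$ with $\xi_t\le\kappa$ can be found deterministically in time $O(kN^\omega)$.*

**Proof.** Let $\hat Y$ be $Y_t$ with its rows scaled to length one, and let $\hat K=\hat Y\hat Y^\top$. Write $\langle\cdot,\cdot\rangle_\Omega$ for the entrywise inner product weighted by $\Omega$. For a column $z$ of $\Theta_t$ put $g=\hat Yz$. Then $k\xi_t=\|\sum(gg^\top-\hat K)\|_\Omega$, where the sum is over the $k$ columns.

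For a uniform sign vector $z$ we have $\mathbb E\,gg^\top=\hat K$, $\operatorname{Var}(g_ig_j)\le2$ and $\mathbb E g_i^4\le3$. Thus, conditionally on the earlier rounds, $\mathbb E\xi_t\le\sqrt{8/k}\le\kappa\beta^2/2$. Markov's inequality gives the first statement.

For the second, choose the columns one at a time. Let $D$ be the sum of $gg^\top-\hat K$ over the columns chosen so far. Since $(g_ig_j-\hat K_{ij})^2\le g_i^4+g_j^4+2$, a new column increases $\|D\|_\Omega^2$ by at most

$$2\langle D,gg^\top-\hat K\rangle_\Omega+2\sum_i\Big(\sum_j\Omega_{ij}\Big)g_i^4+8.$$

The mean of this expression over $z$ is at most $32$. Up to a constant, it is a quadratic form in $z$, whose matrix takes $O(1)$ matrix products to compute, plus a weighted sum of $N$ fourth powers of linear forms. We have

$$\mathbb E\Big(b+\sum_jb_jz_j\Big)^4=b^4+6b^2\sum_jb_j^2+3\Big(\sum_jb_j^2\Big)^2-2\sum_jb_j^4.$$

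So the conditional expectation can be updated in time $O(N)$ when one sign is fixed. Fixing the signs in turn gives an increase of at most $32$. After $k$ columns, $\xi_t^2\le32/k\le\kappa^2$. ■

**Lemma 6** *In an accurate call, for every $x^*$,*

$$\max_tQ(h,\tilde X_t)\ge F(x^*)-\eta-\bar u\cdot y-2\lambda\,y^\top\bar Xy.$$

**Proof.** Let $W_t=e^{H_t}$ and $X_t=W_t/(1+\operatorname{tr}W_t)$. We first recall the regret bound of [5]. Border all matrices with a zero row and column, and apply the Golden–Thompson inequality together with $e^{\kappa z}\le1+\kappa z+\kappa^2$ for $|z|\le1$. This gives

$$1+\operatorname{tr}W_{t+1}\le(1+\operatorname{tr}W_t)\exp\Big(\frac\kappa{4\lambda}M_t\bullet X_t+\kappa^2\Big).$$

Moreover $\operatorname{tr}W_1=N$, and $1+\operatorname{tr}W_{\tau+1}\ge\exp(y^\top H_{\tau+1}y)$ because $\|y\|\le1$. By the choice of $\tau$,

$$\frac1\tau\sum_tM_t\bullet X_t\ge\frac1\tau\sum_ty^\top M_ty-8\lambda\kappa.\tag{4}$$

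We now compare $X_t$ with $\tilde X_t=\tilde K/(1+\operatorname{tr}\tilde K)$, and drop the index $t$. Apply Cauchy–Schwarz to the first two terms of (3) together, and separately to the third, using $\|\tilde X\|_F\le1$. We get

$$|M\bullet(\tilde K-K)|\le(\sqrt3+2)\lambda\xi\operatorname{tr}K,\qquad|\operatorname{tr}(\tilde K-K)|\le\xi\operatorname{tr}K.$$

These bounds hold even though $M$ depends on $\Theta$. By the choice of $P$, the trace norm of $K-W$ is at most $\kappa\operatorname{tr}W$. Hence

$$|M\bullet(\tilde K-W)|\le4\lambda(2\xi+\kappa)\operatorname{tr}W,\qquad|\operatorname{tr}(\tilde K-W)|\le(2\xi+\kappa)\operatorname{tr}W.$$

The identity

$$\tilde X-X=\frac{\tilde K-W-\operatorname{tr}(\tilde K-W)\,\tilde X}{1+\operatorname{tr}W}$$

then gives $|M\bullet(\tilde X-X)|\le8\lambda(2\xi+\kappa)$. In an accurate call, the average of this error is at most $24\lambda\kappa$.

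Combining this with (4) and $32\lambda\kappa=\eta$, the average of $Q(h,\tilde X_t)=\tilde Q_t(\tilde X_t)$ is at least the average of $\tilde Q_t(yy^\top)$ minus $\eta$. Lemma 4 finishes the proof. ■

**Theorem 3** *Let $A,U\subseteq V$ be disjoint with $d(U)>0$, and let $\theta\in(0,1)$. The Search Algorithm lists $2^{\mathrm{poly}(1/\theta)}$ subsets of $U$. Say that it succeeds for $R^*\subseteq U$ if some listed $R$ satisfies*

$$cut(A\cup R)\ge\alpha\,cut(A\cup R^*)-\theta\,d(U),\qquad|c(R)-c(R^*)|\le\theta\,c(U).$$

*The randomized version succeeds for each fixed $R^*$ with probability at least $3/4$, in time $2^{\mathrm{poly}(1/\theta)}(m\log^2n+n\log^3n)$. The deterministic version succeeds for every $R^*$, in time $2^{\mathrm{poly}(1/\theta)}n^\omega\log^2n$.*

**Proof.** Let $x^*$ be the indicator of $R^*$. At the first call, $\|y\|^2=1/4$. Whenever some $p\in\mathcal D$ has $p\cdot y\ge\beta$, pass to the call made for the first such $p$. Truncation does not increase any $|x_i^*-h_i|$, so the new vector $y'$ satisfies

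$$\|y'\|^2\le\|y-\beta p\|^2\le\|y\|^2-\beta^2.$$

After at most $\lfloor1/(4\beta^2)\rfloor$ moves we therefore reach a call in which $p\cdot y<\beta$ for all $p\in\mathcal D$. The path has at most $1/(2\beta^2)$ calls. By Lemma 5, all of them are accurate with probability at least $3/4$, and always in the deterministic version.

In the last call, $|c\cdot(x^*-h)|\le2\beta\le\eta$ and $\bar u\cdot y\le2\lambda\beta=\eta/2$. Summing over the vectors $p$ subtracted in Step 3, we also have

$$y^\top\bar Xy=\sum(p\cdot y)^2+y^\top X'y\le\beta^2+\beta/2\le\beta.$$

Lemma 6 gives $\max_tQ(h,\tilde X_t)\ge F(x^*)-2\eta$, and Lemma 3 yields the required set.

The number of calls and the size of the rounding grid are both $2^{\mathrm{poly}(1/\theta)}$. It remains to bound the time of one call, where we suppress factors that depend only on $\theta$.

In the randomized version, $H_t$ is stored as a sparse matrix plus a factored matrix of rank at most $k\tau$. A product of $H_t$ with a vector then costs $O(m+n\log n)$. We compute $Y_t\Theta_t$ by $O(\log n)$ such products, without forming $Y_t$, and there are $O(\log n)$ rounds. The value $Q(h,\tilde X_t)$ is found from $Z_t$ and $Z_t^\top Z_t$ in linear time. In Step 3 we keep $X'=Z'Z'^\top$, where $Z'$ has $k\tau$ columns. A pass finds all column lengths from $Z'^\top Z'$ and projects the rows of $Z'$ orthogonally to row $j$, in time $O(n\log^2n)$.

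The deterministic version forms $Y_t$ by $O(\log n)$ matrix products in each round, and then applies Lemma 5. ■

## 4 Approximation Algorithm for BMAX-CUT

The errors in Theorem 3 are relative to $d(U)$ and $c(U)$. We now choose $A$ and $U$ so that they become small relative to $w^*$ and to the remaining budget. Let $0<\varepsilon\le1/30$.

For disjoint $A$ and $U$, a uniformly random $R\subseteq U$ cuts each edge that meets $U$ with probability $1/2$. Thus

$$\max_{R\subseteq U}cut(A\cup R)\ge d(U)/4.\tag{5}$$

In particular, every feasible $S$ has $d(S)\le4w^*$. This is the halving argument of [20, Lemma 1].

Let $\Delta=\max\{d_i:c_i\le T\}$, so that $\Delta\le w^*$. We assume that $\Delta$ exists and is positive, since otherwise $w^*=0$. Divide the nodes with $c_i\le T$ and $d_i>0$ into $\lceil\varepsilon^{-4}\rceil$ classes, according to the interval $((j-1)\varepsilon^4\Delta,\ j\varepsilon^4\Delta]$ that contains $d_i$. The *pool* consists of the $\lceil8\varepsilon^{-3}+2\varepsilon^{-4}\rceil$ nodes of least weight $c_i$ in each class, or the whole class if it is smaller. Its size is $\mathrm{poly}(1/\varepsilon)$.

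For a feasible set $A$, put

$$T_A=T-c(A),\qquad V_A=\{i\notin A:c_i\le\varepsilon^2T_A\}.$$

**Lemma 7** *There are a feasible subset $A$ of the pool and a set $R\subseteq V_A$ such that $c(R)\le T_A$ and $cut(A\cup R)\ge(1-9\varepsilon)w^*$.*

**Proof.** Start with an optimal set $S$. Call a node $i$ *heavy* if $d_i>\varepsilon^3w^*$. At most $4\varepsilon^{-3}$ nodes of $S$ are heavy.

Suppose that a heavy node $i\in S$ is outside the pool. Every pool node $j$ in its class has $c_j\le c_i$ and $d_j\ge d_i-\varepsilon^4w^*\ge\varepsilon^3w^*/2$. At most $8\varepsilon^{-3}$ of these nodes lie in $S$, so at least $2\varepsilon^{-4}$ lie outside. Their edges to $S$ weigh at most $cut(S)\le w^*$ in total. One of them therefore has $w(\{j\},S)\le\varepsilon^4w^*/2$. Exchanging $i$ for $j$ keeps $S$ feasible, and lowers the cut by at most

$$d_i-d_j+2w(\{j\},S)\le2\varepsilon^4w^*.$$

After at most $4\varepsilon^{-3}$ exchanges, with total loss at most $8\varepsilon w^*$, every heavy node of $S$ is in the pool.

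Let $A$ be the part of $S$ in the pool. Then $c(S\setminus A)\le T_A$, so at most $\varepsilon^{-2}$ nodes of $S\setminus A$ lie outside $V_A$. None of them is heavy, so deleting them loses at most $\varepsilon w^*$. ■

**Lemma 8** *Let $T_A>0$ and $R\subseteq V_A$. In time $O(m+n\log n)$ one can find $R'\subseteq R$ such that $c(R')\le T_A$ and*

$$(1-\varepsilon^2)\,cut(A\cup R)\le\max\{1,\ c(R)/T_A\}\,cut(A\cup R').$$

**Proof.** If $c(R)\le T_A$, take $R'=R$. Otherwise, for $i\in A\cup R$, let $b_i$ be the weight of the edges from $i$ to $V\setminus(A\cup R)$. Order $R$ by nonincreasing $b_i/c_i$, and let $R'$ be the longest prefix of weight at most $T_A$. Then $c(R')\ge(1-\varepsilon^2)T_A$, and $R'$ carries at least the fraction $c(R')/c(R)$ of $\sum_{i\in R}b_i$. The claim follows because $cut(A\cup R)=\sum_{i\in A\cup R}b_i$ and $cut(A\cup R')\ge\sum_{i\in A\cup R'}b_i$. ■

Order $V_A$ by nonincreasing $d_i/c_i$, and let $U_A$ be the longest prefix with $c(U_A)\le T_A/\varepsilon$.

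**Lemma 9** *Let $A$ be as in Lemma 7. Then $d(U_A)\le5w^*/\varepsilon$, and some $R^*\subseteq U_A$ has $c(R^*)\le T_A$ and $cut(A\cup R^*)\ge(1-16\varepsilon)w^*$.*

**Proof.** If $T_A=0$, then $V_A$ is empty and there is nothing to prove. Otherwise (5) and Lemma 8 give $(1-\varepsilon^2)d(U_A)/4\le w^*/\varepsilon$, which implies the first claim.

Let $R$ be as in Lemma 7. We may assume $R\not\subseteq U_A$, and then $c(U_A)\ge T_A/\varepsilon-\varepsilon^2T_A$. Put

$$R_1=R\cap U_A,\qquad R_2=R\setminus U_A,\qquad U'=U_A\setminus R_1,\qquad S_1=A\cup R_1.$$

We have $c(U')\ge T_A/(2\varepsilon)$, so $p:=c(R_2)/c(U')\le2\varepsilon$. The ordering of $V_A$ gives $p\,d(U')\ge d(R_2)$.

Let $R_3$ contain each node of $U'$ independently with probability $p$. Since $w(U',S_1)\le cut(S_1)\le w^*$ and $2I(U')\le d(U')$,

$$\begin{aligned}\mathbb E\,cut(S_1\cup R_3)&=cut(S_1)+p\,d(U')-2p\,w(U',S_1)-2p^2I(U')\\&\ge cut(S_1)+(1-p)\,d(R_2)-2pw^*\\&\ge(1-p)\,cut(A\cup R)-2pw^*\ \ge\ (1-15\varepsilon)w^*.\end{aligned}$$

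The weight $c(R_1\cup R_3)$ has mean $c(R)\le T_A$ and variance at most $\varepsilon^2T_A\cdot p\,c(U')\le\varepsilon^2T_A^2$. Hence $\mathbb E\max\{1,c(R_1\cup R_3)/T_A\}\le1+\varepsilon$.

Let $R^*$ maximize $cut(A\cup R^*)$ among the subsets of $U_A$ of weight at most $T_A$. Applying Lemma 8 to $R_1\cup R_3$ and taking expectations, we obtain

$$(1-\varepsilon^2)(1-15\varepsilon)w^*\le(1+\varepsilon)\,cut(A\cup R^*),$$

which gives the second claim. ■

The last lemma is needed only for the randomized time bound. It uses the sampling scheme of Spielman and Teng [17].

**Lemma 10** *In time $O(m+n)$ one can sample a weighted graph on $V$ that, with probability at least $0.96$, has $O(\varepsilon^{-2}n\log n)$ edges and a cut function satisfying $|\widetilde{cut}(S)-cut(S)|\le4\varepsilon w^*$ for all feasible $S$.*

**Proof.** Ignore edges of weight zero and isolated nodes. Let $\Lambda=5\varepsilon^{-2}\ln(100n)$. Keep each edge $e=ij$ independently with probability $p_e=\min\{1,\Lambda w_e(1/d_i+1/d_j)\}$, and give it the weight $w_e/p_e$. Since $\sum_ep_e\le\Lambda n$, more than $50\Lambda n$ edges are kept with probability at most $0.02$.

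Let $L_e$ be the Laplacian of the weighted edge $e$, multiplied on both sides by $\operatorname{diag}(d)^{-1/2}$. It has rank one and norm $w_e(1/d_i+1/d_j)$, and $\|\sum_eL_e\|\le2$. The matrices $J_e=(\mathbf 1_{e\text{ kept}}/p_e-1)L_e$ are independent and have mean zero. They satisfy $\|J_e\|\le b:=1/\Lambda$ and $\|\sum_e\mathbb EJ_e^2\|\le v:=2/\Lambda$. The matrix Bernstein inequality [19] gives

$$\Pr\Big[\Big\|\sum_eJ_e\Big\|\ge\varepsilon\Big]\le2n\exp\Big(-\frac{\varepsilon^2}{2v+2b\varepsilon/3}\Big)\le0.02.$$

Outside this event, $|\widetilde{cut}(S)-cut(S)|\le\varepsilon\,d(S)$ for every $S$. For feasible $S$ this is at most $4\varepsilon w^*$. ■

**Budget Algorithm**

**Step 1.** Build the pool, and carry out Step 2 for every feasible subset $A$ of it.

**Step 2.** Record $A$. If $d(U_A)>0$, run the Search Algorithm on $A$ and $U_A$ with $\theta=\varepsilon^2$. For each listed set $R$, record the set $A\cup R'$ given by Lemma 8.

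**Step 3.** Return the recorded set with the largest cut.

**Proof of Theorem 1.** Every recorded set is feasible. Take $A$ and $R^*$ from Lemma 9. If $d(U_A)=0$, then $cut(A)=cut(A\cup R^*)\ge(1-16\varepsilon)w^*$. Otherwise, when the search succeeds for $R^*$, it lists a set $R$ with

$$cut(A\cup R)\ge\alpha(1-16\varepsilon)w^*-5\varepsilon w^*,\qquad c(R)\le(1+\varepsilon)T_A.$$

Lemma 8 retains at least the fraction $1-\varepsilon$ of this cut. So the output has value at least $(\alpha-22\varepsilon)w^*$. There are $2^{\mathrm{poly}(1/\varepsilon)}$ choices of $A$, and the deterministic version of Theorem 3 gives (b).

For (a), first apply Lemma 10, and return the empty set if more than $50\Lambda n$ edges are kept. Then run the Budget Algorithm on the sampled graph with the randomized search. The total time is $O(m)+2^{\mathrm{poly}(1/\varepsilon)}n\log^3n$. With probability at least $3/4-0.04>2/3$, the output has value at least

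$$(\alpha-22\varepsilon)(1-4\varepsilon)w^*-4\varepsilon w^*\ge(\alpha-30\varepsilon)w^*$$

in the original graph. Dividing $\varepsilon$ by $30$ completes the proof. ■

Theorem 3 also applies to unit node weights with the exact constraint $|S|=T\le n/2$. Let $w^*$ now denote the optimum of that problem, and let $1/\varepsilon$ be an integer. Let $U$ consist of the $\min\{n,T/\varepsilon\}$ nodes of largest degree. By [13, Theorem 12], $U$ contains a set of $T$ nodes whose cut is at least $(1-4\varepsilon)w^*$. A random set of $T$ nodes of $U$ cuts each edge that meets $U$ with probability at least $\varepsilon$, so $d(U)\le2w^*/\varepsilon$.

With $A=\emptyset$ and $\theta=\varepsilon^2$, a successful search therefore lists a set $R$ with $\big||R|-T\big|\le\varepsilon T$ and $cut(R)\ge(\alpha-6\varepsilon)w^*$. We correct the size of each listed set by moving to the other side the required number of nodes, choosing those of least incident cut weight. For $R$ this loses at most the fraction $\varepsilon$ of the cut. Thus the ratio $\alpha-7\varepsilon$ is reached within the time and probability bounds of Theorem 3, in place of the time $n^{\mathrm{poly}(1/\varepsilon)}$ of [13, 16].
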